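\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx,fullpage}

\newcommand{\card}[1]{\lVert #1\rVert}
\newcommand{\cale}{\mathcal{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Pc}{\mathrm{P}}
\newcommand{\NP}{\mathrm{NP}}
\newcommand{\FPT}{\mathrm{FPT}}
\newcommand{\Wtwo}{\mathrm{W}[2]}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{construction}[theorem]{Construction}
\newtheorem{definition}[theorem]{Definition}

\title{Tight Inapproximability of Control by Deleting Candidates\\ under Nontrivial Scoring Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In constructive control by deleting candidates, one seeks the fewest candidates whose removal makes a given candidate the unique winner. With $m$ candidates, removing every rival is an $m$-approximation. For plurality, Bui, Chavrimootoo, Le, and Nguyen gave a lower bound of $\Omega(m^{1/4})$ under the Hypergraph Dense versus Random Conjecture. We close this gap, for plurality and for a large class of other rules. For Bucklin and for every polynomial-time scoring rule whose vectors are nonconstant for all large $m$, the problem is Poly-APX-complete and has no $m^{1-\varepsilon}$-approximation unless $\Pc=\NP$. For plurality and Borda, no ratio $m/\psi(m)$ with $\psi$ computable, nondecreasing, and unbounded is achievable unless $\FPT=\Wtwo$. The same holds for the other rules unless $\Wtwo$ has randomized fixed-parameter algorithms. The results hold for both weighted and unweighted votes.

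\medskip
\noindent\textbf{Keywords:} Computational Social Choice, Electoral Control, Hardness of Approximation, Scoring Rules
\end{abstract}

\section{Introduction}

Whoever decides which names appear on a ballot has some power over who wins. Bartholdi, Tovey, and Trick~\cite{BTT} formalized this power as a type of \emph{electoral control}. They showed that under plurality it is NP-hard to find the fewest candidates whose deletion makes a favorite win. A chair, however, need not insist on the fewest. How much protection the hardness result offers depends on how close to the optimum one can get efficiently.

Building on work of Brelsford~\cite{Bre}, Bui, Chavrimootoo, Le, and Nguyen~\cite{BCLN} studied this question for the standard control types under plurality, approval, and Condorcet. With one exception, each NP-hard problem in their classification is either Log-APX-complete or, unless $\Pc=\NP$, not approximable at all. The exception is constructive control by deleting candidates (CCDC) under plurality. Their upper bound for it is the number $m$ of candidates, obtained by deleting every rival. Their lower bound is $\Omega(m^{1/4})$, and it rests on the Hypergraph Dense versus Random Conjecture (HDR), an average-case assumption. They ask for a better lower bound, for results on other rules, and for dichotomy theorems on approximability. We answer all three questions for CCDC.

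\paragraph{Contributions}
Table~\ref{tab} lists our bounds. The main result, Theorem~\ref{t:main}, is that minimizing the number of deleted candidates is Poly-APX-complete, and NP-hard to approximate within $m^{1-\varepsilon}$, for every rule that \emph{respects dominance} (Definition~\ref{d:dom}). Throughout, rules are computable in polynomial time and elect a candidate who runs alone. Bucklin respects dominance, as does every scoring rule whose vectors are eventually nonconstant. A dichotomy for pure scoring rules follows. Under the parameterized assumptions in the table, we also show that a ratio linear in $m$ is the best possible.

For plurality we prove more. It is NP-hard to tell whether $m^{\varepsilon}$ deletions suffice or \emph{every} rival must go. In terms of the number $n$ of votes, the ratio $2^{\varepsilon n}$ is achievable for each $\varepsilon>0$, while $2^{o(n)}$ is not under the Exponential Time Hypothesis (ETH).

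The difficulty with a general scoring rule is that the chair selects the scoring vector by choosing how many candidates to delete, and different vectors may be unrelated. We first construct hard Borda instances. We then convert them into elections of polynomial size in which \emph{all} nonconstant scoring vectors reproduce the strict Borda comparisons, after \emph{any} deletion of fewer than $m^{1-\varepsilon}$ candidates. Doing so deterministically requires a pseudorandom family of orders, which we build in Section~\ref{s:lists}.

\begin{table}[ht]
\centering\small
\begin{tabular}{lllll}
\toprule
Rule & Achievable & Not achievable & Assumption & Reference\\
\midrule
Plurality & $m$ & $o(m^{1/4})$ & HDR & \cite{BCLN}\\
\midrule
Respecting dominance & $\lceil\varepsilon m\rceil$ & {\boldmath$m^{1-\varepsilon}$} & $\Pc\neq\NP$ & Thm.~\ref{t:main}\\
Respecting dominance & $\lceil\varepsilon m\rceil$ & {\boldmath$m/\psi(m)$} & $\Wtwo\not\subseteq$ randomized FPT & Thm.~\ref{t:linear}\\
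Plurality, Borda & $\lceil\varepsilon m\rceil$ & {\boldmath$m/\psi(m)$} & $\FPT\neq\Wtwo$ & Thm.~\ref{t:linear}\\
Plurality & $2^{\varepsilon n}$ & {\boldmath$2^{o(n)}$} & ETH & Thm.~\ref{t:voters}\\
\bottomrule
\end{tabular}
\caption{Polynomial-time approximation ratios for CCDC, with the new lower bounds in bold. Here $\varepsilon>0$ is any constant and $\psi$ is any computable, nondecreasing, unbounded function.}
\label{tab}
\end{table}

\section{Preliminaries}

We write $[n]=\{1,\dots,n\}$, and $\card{S}$ is the size of a set $S$.

\subsection{Elections and Election Systems}

An election $(C,V)$ consists of a set $C$ of candidates and a nonempty collection $V$ of linear orders on $C$, called votes. For $S\subseteq C$, the election $(S,V)$ has the same votes restricted to $S$. Candidates not displayed in a vote fill the place marked ``$\cdots$'' in an arbitrary fixed order. A vote of positive integer weight $w$ counts as $w$ identical votes.

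A voting rule maps each election to a set of winners. All our rules are assumed to be computable in polynomial time and \emph{voiced}, meaning that the candidate of a one-candidate election wins it.

A \emph{scoring rule} specifies integers $\alpha^s_1\geq\dots\geq\alpha^s_s$ for each $s$. In an $s$-candidate election, position $i$ of a vote is worth $\alpha^s_i$ points, and the candidates with the most points win. Plurality uses $(1,0,\dots,0)$, veto uses $(1,\dots,1,0)$, and Borda uses $(s-1,\dots,1,0)$. The rule is \emph{nontrivial} if $\alpha^s_1>\alpha^s_s$ for all sufficiently large $s$. It is \emph{pure} if each vector arises from the previous one by inserting one entry~\cite{BD}.

Let $\mathrm{top}_t(c)$ be the number of votes that rank $c$ in one of the first $t$ positions. \emph{Bucklin} takes the least $t$ for which some $\mathrm{top}_t(c)$ exceeds half the number of votes, and elects the candidates maximizing $\mathrm{top}_t$.

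\begin{definition}\label{d:dom}
In an election with $s\geq2$ candidates, $c$ \emph{dominates} $d$ if $\mathrm{top}_t(c)>\mathrm{top}_t(d)$ for every $t\in[s-1]$. A rule \emph{respects dominance} if there is a constant $m_0$ such that every election with at least $m_0$ candidates has a winner, and none of its winners is dominated.
\end{definition}

This is a strict form of the classical notion of positional dominance. Every nontrivial scoring rule respects dominance, since the score of $c$ is
\[
\card{V}\alpha^s_s+\sum_{t<s}(\alpha^s_t-\alpha^s_{t+1})\,\mathrm{top}_t(c).
\]
So does Bucklin, since for $s\geq3$ some candidate has $\mathrm{top}_{s-1}(c)\geq\frac{s-1}{s}\card{V}>\frac12\card{V}$.

\subsection{Electoral Control Problems}

For a rule $\cale$ we use the following problem, as defined in~\cite{BCLN}.

\begin{center}\small
\begin{tabularx}{0.95\textwidth}{lX}
\toprule
\multicolumn{2}{c}{\textsc{Minimum Constructive Control by Deleting Candidates} (opt-$\cale$-CCDC)}\\
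\midrule
\textbf{Given:} & An election $(C,V)$ and a candidate $p\in C$.\\
\textbf{Solution:} & A set $D\subseteq C-\{p\}$ with $\cale(C-D,V)=\{p\}$.\\
\textbf{Measure:} & $1+\card{D}$.\\
\bottomrule
\end{tabularx}
\end{center}

We let $m=\card{C}$ and $n=\card{V}$, and $\OPT$ is the least measure of a solution. The set $C-\{p\}$ is always a solution, of measure $m$. Our algorithms allow weights and our reductions use none, so all results apply to both settings.

\subsection{Approximations and Hardness}

We follow the terminology of Crescenzi~\cite{Cre}. A solution of measure $\mu$ has \emph{ratio} $\max\{\mu/\OPT,\OPT/\mu\}$. A $\rho$-approximation is a polynomial-time algorithm that returns a solution of ratio at most $\rho$. The class Poly-APX consists of the NP optimization problems that have a $\rho$-approximation with $\rho$ polynomial in the input length. Here and in the next definition, only instances that have a solution are considered.

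An \emph{AP-reduction} from $A$ to $B$ consists of a constant $\alpha$ and maps $f$ and $g$, computable in polynomial time for each fixed rational $r>1$. For each instance $x$ of $A$, $f(x,r)$ is an instance of $B$, and $g$ maps each solution $y$ of $f(x,r)$ to a solution $g(x,y,r)$ of $x$. If $y$ has ratio at most $r$, then $g(x,y,r)$ must have ratio at most $1+\alpha(r-1)$. Poly-APX-completeness refers to these reductions.

Dominating Set asks whether an $N$-vertex graph has a set of at most $k$ vertices that meets every closed neighborhood. It is NP-complete, and $\Wtwo$-complete with parameter $k$~\cite{DF}. Under the Strong Exponential Time Hypothesis (SETH), it has no $O(N^{k-\varepsilon})$-time algorithm for any fixed $k\geq3$ and $\varepsilon>0$~\cite{PW}. Under ETH, there is a $c>0$ such that Independent Set on graphs with $N$ vertices and $E$ edges has no $O(2^{c(N+E)})$-time algorithm~\cite{IPZ}.

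\section{Approximations}

We first record the simple upper bounds that our lower bounds will match. Schierreich and Sornat~\cite{SS} give the analogue of the first one for participatory budgeting.

\begin{proposition}\label{p:upper}
For every rule $\cale$ and fixed $k\geq0$, opt-$\cale$-CCDC has a $\max\{1,m/(k+2)\}$-approximation that evaluates $O(m^k)$ elections.
\end{proposition}
\begin{proof}
Try all sets of at most $k$ rivals and return a smallest solution among them. If there is none, then $\OPT\geq k+2$, and we return $C-\{p\}$.
\end{proof}

The second bound rests on the fixed-parameter tractability of plurality-CCDC in $n$, due to Chen et al.~\cite{CFNT}. We include an argument for the weighted, unique-winner setting.

\begin{proposition}\label{p:uppern}
For every $\varepsilon>0$, opt-plurality-CCDC has a $2^{\varepsilon n}$-approximation.
\end{proposition}
\begin{proof}
If $m\leq2^{\varepsilon n}$, return $C-\{p\}$. Otherwise $2^n<m^{1/\varepsilon}$, and we can try every nonempty $V'\subseteq V$. Let $T$ be the total weight of $V'$. Delete each candidate ranked above $p$ in some vote of $V'$, and then repeatedly delete any rival whose score is at least $T$. The result is a solution, and we return the smallest one found.

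Suppose $V'$ consists of the votes that $p$ receives after an optimal set $D$ is deleted. Deletions never lower the score of a survivor, so by induction every candidate we delete lies in $D$. Hence the output is optimal.
\end{proof}

\section{Inapproximability}

Most of our reductions build an election whose small solutions are exactly the solutions of a given system of inequalities.

A \emph{system} $\Sigma$ has 0/1 variables $X=\{x_1,\dots,x_N\}$ and $J\geq1$ constraints $\sum_i a_{ji}x_i\geq b_j$. All $a_{ji}$ and $b_j$ are integers of absolute value at most $M$, where $M\geq1$. Put $|\Sigma|=N+J+M+2$. For $D\subseteq X$ let $a_j(D)=\sum_{x_i\in D}a_{ji}$. A set $D$ \emph{satisfies} $\Sigma$ if $D\subseteq X$ and $a_j(D)\geq b_j$ for all $j$. When a construction needs more than $J$ constraints, we add copies of $0\geq0$.

\begin{definition}
An instance $(C,V,p)$ with $X\subseteq C-\{p\}$ \emph{encodes $\Sigma$ up to $\ell$} if its solutions of measure at most $\ell$ are exactly the sets that satisfy $\Sigma$.
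\end{definition}

For a graph $G$ with vertex set $X$ and for $k\in[N]$, let $\Sigma_{G,k}$ state that $-\sum_i x_i\geq-k$ and that the sum over each closed neighborhood is at least $1$. It is satisfied exactly by the dominating sets of size at most $k$, and $|\Sigma_{G,k}|=2N+k+3$.

\subsection{Plurality}

For plurality there is a direct construction. Each constraint is enforced by one rival. These rivals form a ring, and deleting one of them forces the deletion of everyone but $p$.

\begin{construction}\label{c:plur}
Given $\Sigma$ and $m\geq|\Sigma|$, let $L=m-N-1$ and $T=6Mm$, and pad $\Sigma$ to $L$ constraints. Let $R=\{r_1,\dots,r_L\}$, with indices modulo $L$, and let $C=X\cup R\cup\{p\}$. The votes are:
\begin{enumerate}
\item $T$ votes $p>\cdots$;
\item for each $j\in[L]$, a group of $T+2b_j-1$ votes $r_j>r_{j+1}>\dots>r_{j-1}>x_1>\dots>x_N>p$;
\item for each $i\in[N]$, $2M$ votes $x_i>p>\cdots$;
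\item for each $i\in[N]$ and $j\in[L]$, $2(M-a_{ji})$ votes $x_i>r_j>\cdots>p$.
\end{enumerate}
\end{construction}

\begin{proposition}\label{p:plur}
Under plurality, Construction~\ref{c:plur} encodes $\Sigma$ up to $m-1$. It has $m$ candidates and $O(Mm^2)$ votes.
\end{proposition}
\begin{proof}
The counts are immediate. Let $D\subsetneq C-\{p\}$. Some rival survives, so $p$ receives only votes of Types~1 and~3 and has score at most $T+2MN$.

Suppose $D$ meets $R$. If $R\not\subseteq D$, there is a $j$ with $r_{j-1}\in D$ and $r_j\notin D$, and $r_j$ receives at least two groups of Type~2 votes. If $R\subseteq D$, the first surviving $x_i$ receives all $L\geq2$ groups. In both cases a rival scores at least $2T-4M-2>T+2MN$, so $D$ is not a solution.

Now suppose $D\subseteq X$. Then $p$ scores $T+2M\card{D}$, and each surviving $x_i$ scores at most $2M+4ML<T$. Candidate $r_j$ scores $T+2b_j-1+2M\card{D}-2a_j(D)$. The lead of $p$ over $r_j$ is thus $2(a_j(D)-b_j)+1$, which is positive exactly if constraint $j$ holds.
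\end{proof}

\begin{theorem}\label{t:plur}
The following hold for opt-plurality-CCDC and every $\varepsilon\in(0,1)$.
\begin{enumerate}
\item It is NP-hard to distinguish $\OPT\leq m^{\varepsilon}$ from $\OPT=m$.
\item Assume SETH and fix $k\geq4$. No algorithm with running time $O(m^{k-\varepsilon}+|I|)$ achieves a ratio less than $m/(k+1)$ on all instances $I$ with $m>k+1$.
\end{enumerate}
\end{theorem}
\begin{proof}
Apply Proposition~\ref{p:plur} to $\Sigma=\Sigma_{G,k}$. If $G$ has a dominating set of size at most $k$, then $\OPT\leq k+1$. Otherwise $\OPT=m$. Part~1 follows by taking $m=|\Sigma|^{\lceil1/\varepsilon\rceil}$.

For part~2 take $m=|\Sigma|=O(N)$. The instance can be written down in time $O(N^3\log N)$. The supposed algorithm returns a measure less than $m$ exactly if the dominating set exists. This decides Dominating Set in time $O(N^{k-\varepsilon})$.
\end{proof}

By Proposition~\ref{p:upper}, evaluating $O(m^k)$ elections does give a ratio less than $m/(k+1)$. Under SETH, the exponent of that exhaustive search is therefore optimal up to an additive constant. We next match Proposition~\ref{p:uppern}.

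\begin{theorem}\label{t:voters}
Under ETH, opt-plurality-CCDC has no $2^{o(n)}$-approximation. Unless $\Pc=\NP$, it has no $n^{O(1)}$-approximation.
\end{theorem}
\begin{proof}
Let $G$ have $N$ vertices and $E$ edges, let $k\in[N]$, and put $T=E+2$. The candidates are $p$, the vertices, and $z_1,\dots,z_L$. Write $Z$ for $z_1>\dots>z_L$. There are $T$ votes $p>\cdots$ and $T+k-1$ votes $Z>\cdots$. There is also one vote $v>p>\cdots$ for each vertex $v$, and one vote $u>v>Z>\cdots$ for each edge $\{u,v\}$. Thus $n=O(N+E)$, independently of $L$.

Suppose $D$ spares some $z_i$, and contains $d$ vertices, which span $d'$ edges. Then $p$ scores $T+d$, the first surviving $z_i$ scores $T+k-1+d'$, and everyone else scores less than $T$. So $D$ is a solution exactly if $d-d'\geq k$. An independent set of size $k$ meets this condition. Conversely, if the condition holds, discarding one endpoint of each spanned edge leaves an independent set of size at least $k$.

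Hence $\OPT\leq k+1$ if $G$ has an independent set of size $k$, and $\OPT>L$ otherwise. With $L=(k+1)\lceil\rho\rceil$, a $\rho$-approximation separates the two cases. If $\rho$ is polynomial in $n$, this takes polynomial time. Given a $2^{o(n)}$-approximation, we may use $\rho=2^{\delta n}$ for any $\delta>0$ and all large $n$. This takes time $2^{O(\delta(N+E))}$, contradicting ETH for small $\delta$.
\end{proof}

\subsection{Borda}

Borda scores depend only on pairwise margins. For an antisymmetric function $w\colon C\times C\to\mathbb{Z}$ and $c\in S\subseteq C$, define
\[
\beta_S(c)=\sum_{d\in S}w(c,d)\qquad\text{and}\qquad W=\sum_{a,b\in C}\max\{w(a,b),0\}.
\]
Our margins have two parts. The light part $w_1$ checks the constraints. The heavy part $w_2$ cancels while the rivals that enforce the constraints are all present, and it punishes their deletion.

\begin{construction}\label{c:borda}
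Given $\Sigma$ and $m\geq|\Sigma|$, let $L=m-N-2$ and pad $\Sigma$ to $L$ constraints. Let $R=\{r_0,\dots,r_L\}$ and $C=X\cup R\cup\{p\}$. Put $H=2M(N+1)+1$ and $\gamma_j=2a_j(X)-2b_j+1$. For $i\in[N]$ and $j\in[L]$, set
\[
w_1(p,x_i)=w_1(p,r_0)=H,\qquad w_1(r_j,x_i)=H+2a_{ji},\qquad w_1(r_j,r_0)=H-\gamma_j.
\]
Let $v_j=(1,j)\in\mathbb{Z}^2$ for $j\in[L]$ and $v_0=-\sum_{j\in[L]}v_j$. Set $w_2(r_i,r_j)=\det(v_i,v_j)$ for $0\leq i,j\leq L$. All values of $w_1$ and $w_2$ not determined by these rules and antisymmetry are zero. Finally, let $w=w_1+4Hm\,w_2$.
\end{construction}

The displayed values of $w_1$ lie in $[0,2H]$. Since $H=O(m^2)$ and $|w_2|=O(m^2)$, we have $0<W=O(m^7)$.

\begin{lemma}\label{l:borda}
Let $D\subseteq C-\{p\}$ and $S=C-D$, with $\card{S}\geq N+4$. If $D$ satisfies $\Sigma$, then $\beta_S(p)>\beta_S(c)$ for all $c\in S-\{p\}$. Otherwise $\beta_S(c)>\beta_S(p)$ for some $c\in S$.
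\end{lemma}
\begin{proof}
Suppose $D$ meets $R$, and let $v=\sum_{r_j\in S}v_j$. At least three members of $R$ survive. The first coordinate of $v$ is positive if $r_0\in D$ and negative otherwise, so $v\neq0$. Two of the survivors have indices in $[L]$, and their vectors are not parallel. So the integers $\det(v_j,v)$ with $r_j\in S$ are not all zero. Their sum is $\det(v,v)=0$, and hence one of them is at least $1$. For that $j$ we have $\sum_{d\in S}w_2(r_j,d)=\det(v_j,v)\geq1$, and so
\[
\beta_S(r_j)\geq4Hm-2H(m-1)>2H(m-1)\geq\beta_S(p).
\]

Now suppose $D\subseteq X$. The vectors $v_0,\dots,v_L$ sum to zero, so $w_2$ contributes nothing to $\beta_S$. We have $\beta_S(p)=H(1+N-\card{D})>0$, whereas $r_0$ and the surviving $x_i$ have nonpositive values. For $j\in[L]$,
\[
\beta_S(p)-\beta_S(r_j)=\gamma_j-2a_j(X-D)=2(a_j(D)-b_j)+1.
\]
This is positive if constraint $j$ holds and negative if it fails.
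\end{proof}

\begin{proposition}\label{p:borda}
Given $\Sigma$ and $m\geq2|\Sigma|$, one can compute in time polynomial in $m$ an $m$-candidate instance that encodes $\Sigma$ up to $m/2$ under Borda.
\end{proposition}
\begin{proof}
We use McGarvey's method~\cite{McG}. Whenever $w(a,b)>0$, add $w(a,b)$ copies of the two votes $a>b>\cdots$ and $\cdots>a>b$, which list the other candidates in opposite orders. Then $W+w(c,d)$ votes prefer $c$ to $d$. The Borda score of $c$ in $S$ is therefore $W(\card{S}-1)+\beta_S(c)$. Every set satisfying $\Sigma$ has measure at most $m/2$, and every set of measure at most $m/2$ leaves more than $N+4$ candidates. So Lemma~\ref{l:borda} applies.
\end{proof}

\subsection{General Cases}

We now turn comparisons of $\beta_S$ into dominance. Let $U=C\cup\{e\}$, where $e$ is an auxiliary element that will be erased from all votes. A triple $(a,b,e)$ is \emph{cyclic} in an order if $a>b>e$, $b>e>a$, or $e>a>b$. Exchanging any two of the three elements changes whether the triple is cyclic. The next lemma says that a cyclic triple favors $a$ over $b$ at every depth, and has no effect once either is deleted.

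\begin{lemma}\label{l:cyclic}
Let $a,b\in C$ be distinct. Draw a uniformly random order of $U$, conditioned on $(a,b,e)$ being cyclic. Let $c\in S\subseteq C$, $s=\card{S}$, and $t\in[s-1]$. The probability that $c$ is among the first $t$ members of $S$ is
\[
\frac ts+\chi\kappa,\qquad\text{where }\kappa=\frac{t(s-t)}{(s-1)s(s+1)}.
\]
Here $\chi=1$ if $c=a$ and $b\in S$, $\chi=-1$ if $c=b$ and $a\in S$, and $\chi=0$ otherwise.
\end{lemma}
\begin{proof}
If $a$ or $b$ is not in $S$, exchanging it with $e$ preserves the position of $c$ in $S$. If $a,b\in S$ and $c\notin\{a,b\}$, so does exchanging $a$ with $b$. In these cases the conditioning has no effect, and the probability is $t/s$.

It remains to treat $a$ and $b$ when both are in $S$. The probabilities of all members of $S$ sum to $t$, so those of $a$ and $b$ sum to $2t/s$. Within $S\cup\{e\}$, the triple occupies uniformly random positions $i_1<i_2<i_3$, and independently its three cyclic arrangements are equally likely. After $e$ is erased, these arrangements put $(a,b)$ at positions $(i_1,i_2)$, $(i_3-1,i_1)$, and $(i_2-1,i_3-1)$. So the probability for $a$ exceeds that for $b$ by
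\[
\tfrac13\bigl(\Pr[i_2-1\leq t]-\Pr[i_2\leq t]\bigr)=\tfrac13\Pr[i_2=t+1]=\frac{t(s-t)}{3\binom{s+1}{3}}=2\kappa.\qedhere
\]
\end{proof}

We cannot afford one vote for every order of $U$, so we need a short list that behaves like the uniform distribution.

\begin{definition}
Let $U$ be a set of size $u\geq3$. A \emph{test} consists of distinct $a,b,e\in U$, a set $S\subseteq U$, an element $c\in S$, and an integer $0\leq t<u$. An order \emph{passes} if $(a,b,e)$ is cyclic and at most $t$ members of $S$ precede $c$. A list of orders is \emph{$(\ell,\eta)$-accurate} if, for every test with $\card{U-S}\leq\ell$, the fraction of the list that passes is within $\eta$ of the fraction of all orders that pass.
\end{definition}

\begin{lemma}\label{l:lists}
Fix $\varepsilon\in(0,1)$ and a positive integer $\lambda$. For all sufficiently large $u$, one can compute in time polynomial in $u$
\begin{enumerate}
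\item deterministically, a $(u^{1-\varepsilon},u^{-\lambda})$-accurate list;
\item using randomness, a list that is $(u,u^{-\lambda})$-accurate with probability at least $3/4$.
\end{enumerate}
\end{lemma}

We prove this lemma in Section~\ref{s:lists}, and draw its consequences first.

\begin{proposition}\label{p:general}
Let $\cale$ respect dominance and let $\varepsilon\in(0,1)$. There is a constant $m_1$ such that, given $\Sigma$ and $m\geq m_1$, an $m$-candidate instance of opt-$\cale$-CCDC can be computed in time polynomial in $m$ in each of the following ways.
\begin{enumerate}
\item If $m^{1-\varepsilon}\geq|\Sigma|$: deterministically, so that it encodes $\Sigma$ up to $m^{1-\varepsilon}$.
\item If $m/2\geq|\Sigma|$: using randomness, so that it encodes $\Sigma$ up to $m/2$ with probability at least $3/4$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $\ell$ be $m^{1-\varepsilon}$ or $m/2$, respectively. Take $C$ and $w$ from Construction~\ref{c:borda}, and let $U=C\cup\{e\}$, $u=m+1$, and $\eta=u^{-10}$. For large $m$ we have $\ell\leq m/2$, $m_0\leq m/2$, and $4\eta<1/(u^2W)$. Obtain a list $F$ from the corresponding part of Lemma~\ref{l:lists}, and suppose it is $(\ell,\eta)$-accurate.

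For each pair with $w(a,b)>0$ and each order in $F$, do the following. Exchange $a$ and $b$ if $(a,b,e)$ is not cyclic, erase $e$, and add $w(a,b)$ copies of the resulting vote. The number of votes is $W$ times the length of $F$.

Let $D\subseteq C-\{p\}$ with $1+\card{D}\leq\ell$, and put $S=C-D$ and $s=\card{S}$. Then $\card{U-S}\leq\ell$ and $s>m/2\geq\max\{m_0,N+4\}$. Fix $c\in S$ and $t\in[s-1]$. The vote made for $(a,b)$ has $c$ among the first $t$ members of $S$ exactly if the original order passes one of two mutually exclusive tests. One is $(a,b,e,S,c,t-1)$, and the other is its image under the transposition of $a$ and $b$. Sum Lemma~\ref{l:cyclic} over all the pairs, with their multiplicities. This gives, in the election $(S,V)$,
\[
\left|\frac{\mathrm{top}_t(c)}{\card{V}}-\frac ts-\frac{\kappa\,\beta_S(c)}{W}\right|\leq2\eta.
\]
Now $\kappa\geq1/(s(s+1))\geq1/u^2$, so $\kappa/W>4\eta$. As $\beta_S$ takes integer values, $c$ dominates $d$ in $(S,V)$ whenever $\beta_S(c)>\beta_S(d)$.

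Apply Lemma~\ref{l:borda}. If $D$ satisfies $\Sigma$, then $p$ dominates every rival and is the unique winner. Otherwise $p$ is dominated and does not win. Finally, every set satisfying $\Sigma$ has measure at most $N+1\leq\ell$.
\end{proof}

\begin{theorem}\label{t:main}
Let $\cale$ be a voiced, polynomial-time rule that respects dominance, such as Bucklin or a nontrivial scoring rule.
\begin{enumerate}
\item Unless $\Pc=\NP$, opt-$\cale$-CCDC has no $m^{1-\varepsilon}$-approximation for any $\varepsilon\in(0,1)$.
\item The problem opt-$\cale$-CCDC is Poly-APX-complete.
\end{enumerate}
\end{theorem}
\begin{proof}
For part~1, apply Proposition~\ref{p:general}(1) with $\varepsilon/2$ to $\Sigma=\Sigma_{G,k}$ and $m=\max\{m_1,|\Sigma|^{\lceil2/\varepsilon\rceil}\}$. If $G$ has a dominating set of size at most $k$, then $\OPT\leq k+1\leq m^{\varepsilon/2}$. An $m^{1-\varepsilon}$-approximation then returns a solution of measure at most $m^{1-\varepsilon/2}$, which must be such a dominating set. Checking the output decides Dominating Set.

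For part~2, membership follows from Proposition~\ref{p:upper}. For hardness we use the familiar device of scaling the objective by an approximate solution. Let $A$ be in Poly-APX, let $x$ be an instance, and let $r>1$. Compute a solution $y_0$ of ratio at most $q$, where $q$ is polynomial in $|x|$. Writing $\mu$ for the measure of $A$, define $\rho(y)=\mu(y)/\mu(y_0)$ if $A$ minimizes and $\rho(y)=\mu(y_0)/\mu(y)$ if $A$ maximizes. The least value $\rho^*$ of $\rho$ lies in $[1/q,1]$, and the ratio of $y$ is $\rho(y)/\rho^*$.

Let $Q=\lceil2qr/(r-1)\rceil$. In polynomial time, build a NAND circuit that accepts exactly the encodings of solutions $y$ with $\rho(y)\leq1$. Give it $Q$ further outputs, of which exactly $\lceil Q\rho(y)\rceil$ equal $1$ on an accepted input. Let $Z$ be one more than its number of inputs and gates.

Form a system $\Sigma$ with one variable for each input and each gate. A gate $z$ with inputs $z'$ and $z''$ is described by $z+z'\geq1$, $z+z''\geq1$, and $-z-z'-z''\geq-2$. Require the accepting gate to be $1$. For each of the $Q$ further outputs, add $Z$ variables constrained to equal it. Then the sets $D$ satisfying $\Sigma$ correspond to the accepted inputs $y$, and
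\begin{equation}\label{e:scale}
ZQ\rho(y)\leq1+\card{D}\leq Z(Q\rho(y)+2).
\end{equation}

Let $f(x,r)$ be the instance from Proposition~\ref{p:general}(1) with $\varepsilon=1/2$ and $m=\max\{m_1,|\Sigma|^2\}$. Given a solution $D$, let $g$ return the corresponding $y$ if $D$ satisfies $\Sigma$, and $y=y_0$ otherwise. In the latter case $1+\card{D}>\sqrt m\geq N\geq ZQ$, so the left inequality of~\eqref{e:scale} holds in both cases. The right inequality gives $\OPT\leq ZQ\rho^*(1+2q/Q)$. If $D$ has ratio at most $r$, then
\[
\frac{\rho(y)}{\rho^*}\leq\frac{r\cdot\OPT}{ZQ\rho^*}\leq r\Bigl(1+\frac{2q}{Q}\Bigr)\leq1+2(r-1).
\]
This is an AP-reduction with $\alpha=2$.
\end{proof}

\begin{corollary}
Let $\cale$ be a polynomial-time pure scoring rule. If all its vectors are constant, then opt-$\cale$-CCDC is solvable exactly in polynomial time. Otherwise it is Poly-APX-complete and NP-hard to approximate within $m^{1-\varepsilon}$ for every $\varepsilon\in(0,1)$.
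\end{corollary}
\begin{proof}
In the first case $C-\{p\}$ is the only solution. In the second, the rule is nontrivial, because inserting an entry into a nonconstant vector leaves it nonconstant.
\end{proof}

A stronger assumption removes the remaining factor $m^{\varepsilon}$.

\begin{theorem}\label{t:linear}
Let $\cale$ be as in Theorem~\ref{t:main}, and let $\psi$ be a computable, nondecreasing, unbounded function on the positive integers. If opt-$\cale$-CCDC has an $m/\psi(m)$-approximation, then every problem in $\Wtwo$ has a randomized fixed-parameter algorithm with one-sided error. If moreover $\cale$ is plurality or Borda, then $\FPT=\Wtwo$.
\end{theorem}
\begin{proof}
Given $(G,k)$, take the least $m\geq\max\{m_1,2|\Sigma_{G,k}|\}$ with $\psi(m)\geq2(k+1)$. Then $m$ is at most $O(N)$ plus a computable function of $k$. Encode $\Sigma_{G,k}$ up to $m/2$ by Proposition~\ref{p:general}(2), and run the approximation. Accept if its output is a dominating set of size at most $k$.

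If such a set exists and the encoding succeeded, the output has measure at most $(k+1)m/\psi(m)\leq m/2$, so we accept. If none exists, we never accept. For plurality and Borda, Propositions~\ref{p:plur} and~\ref{p:borda} supply deterministic encodings.
\end{proof}

\subsection{Constructing Accurate Lists}\label{s:lists}

A random bijection is \emph{$K$-wise uniform} if the images of any $K$ elements are distributed as under a uniformly random bijection. The following fact is essentially known~\cite{AL}. We include a short proof in the style of Koller and Megiddo~\cite{KM}.

\begin{lemma}\label{l:kwise}
For fixed $K$, a $K$-wise uniform distribution on the permutations of $[u]$, given by its support and rational probabilities, can be computed in time polynomial in $u$.
\end{lemma}
\begin{proof}
Represent a permutation by the 0/1 matrix of its action on $K$-tuples of distinct elements. Let $A_i$ be the average matrix of the permutations that move only elements of $[i]$. Such a uniformly random permutation arises from one for $i-1$ by composing with the transposition $(i\ j)$, for an independent uniform $j\in[i]$. Hence each $A_i$ is computable in polynomial time.

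Start from the identity. Given a distribution with mean $A_{i-1}$ and support of size at most $u^{2K}$, composing with these transpositions gives one with mean $A_i$ and support of size at most $u^{2K+1}$. On that support, find a basic nonnegative solution of the linear equations stating that the mean is $A_i$. It has polynomial bit length and at most $u^{2K}$ nonzero entries. These sum to $1$, since the rows of all the matrices do. At $i=u$ we are done.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:lists}]
For part~2, draw $4u^{2\lambda+1}$ independent uniform orders. There are at most $2^uu^5$ tests. By Hoeffding's inequality, the list fails to be accurate with probability at most $2^{u+1}u^5\exp(-8u)\leq1/8$. Rejection sampling with a polynomial cutoff implements the draws with fair coins and adds at most $1/8$ to the failure probability.

For part~1, the plan is to deal the elements into a constant number of columns and merge the columns at independent random speeds. Averaging over the speeds makes each test close to a polynomial of low degree in the locations of the elements outside $S$. Limited independence in the deal is then enough.

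\medskip\noindent\emph{The construction.}
Fix an integer $k>2\lambda/\varepsilon$, and let $K=2k+4$ and $\theta=2u^{-\varepsilon}$. Constants in $O(\cdot)$ depend only on $k$. Add fewer than $K$ dummy elements to $U$ so that its size is $Kh$ for an integer $h$. The dummies belong to no tested set $S$ and are erased at the end.

Call $(i,j)\in[K]\times[h]$ the \emph{slot} at height $j$ of column $i$. Assign the elements to the slots by a $K$-wise uniform bijection $\pi$ from Lemma~\ref{l:kwise}. Independently of $\pi$ and of each other, choose $\nu_1,\dots,\nu_K$ uniformly from $\{0,1/h^2,\dots,1-1/h^2\}$. The map
\[
\varphi_i(y)=y+\nu_i\min\{y,h-y\}
\]
is an increasing bijection of $[0,h]$. Give slot $(i,j)$ the \emph{time} $\varphi_i^{-1}(j)$. Order the elements by the times of their slots, breaking ties by column.

We compare this experiment with the one in which $\pi$ is a uniformly random bijection, whose output is a uniformly random order. We claim that for each test with at most $u^{1-\varepsilon}$ original elements outside $S$, the two passing probabilities differ by $O(\theta^{k/2})=o(u^{-\lambda})$.

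The claim suffices. Our distribution can be listed explicitly, and its support has polynomial size $Z$. Form a list of length $2Zu^{\lambda}$ in which the multiplicity of each order is within $1$ of its proportional share. This changes every probability by at most $u^{-\lambda}/2$.

\medskip\noindent\emph{Conditioning.}
Fix a test. Condition on the slots of $a,b,e,c$ and on $\nu_i$ for the columns containing these slots. These data have the same distribution in both experiments. They determine whether $(a,b,e)$ is cyclic, and we may assume it is. They also determine the time $y$ of $c$. Put $\bar y=\min\{y,h-y\}$. Call the remaining columns \emph{free}; there are at least $2k$ of them.

Let $B$ be the set of slots of the elements outside $S\cup\{a,b,e\}$. It is independent of the free $\nu_i$. For large $u$, $K$-wise uniformity gives the following for every set $A$ of at most $2k$ slots:
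\begin{equation}\label{e:moments}
\Pr[A\subseteq B]\text{ is the same in both experiments, and is at most }\theta^{\card{A}}.
\end{equation}

Write $\Delta f(x)=f(x+1)-f(x)$. For an integer $x\geq0$, Newton's formula reads
\[
f(x)=\sum_{j<k}\binom xj\Delta^jf(0)+\sum_{i=0}^{x-k}\binom{x-1-i}{k-1}\Delta^kf(i).
\]
The binomial coefficients in the last sum add up to $\binom xk$. Let $T$ be a fixed set of slots and $x=\card{B\cap T}$. Then $\binom xj$ counts the $j$-element sets $A\subseteq T$ with $A\subseteq B$. Let $P$ be the indicator that some fixed set of at most $k$ slots lies in $B$. By~\eqref{e:moments}, $P$ times the first sum has the same expectation in both experiments, and $\binom xk$ has expectation at most $(\theta\card{T})^k$. So the two expectations of $P\cdot f(\card{B\cap T})$ differ by at most
\begin{equation}\label{e:newton}
2(\theta\card{T})^k\max_{0\leq i\leq\card{T}}|\Delta^kf(i)|.
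\end{equation}

If $y\leq h/2$, let the \emph{segment} of a column consist of its slots that precede $c$. If $y>h/2$, let it consist of the slots that follow $c$, and read the columns in reverse. In either case the segment of column $i$ is an initial part of the column. Its length $\xi_i$ is at most $2\bar y+1$, because $y\leq\varphi_i(y)\leq y+\bar y$. The lengths are independent in the free columns and fixed in the others.

After complementing the event and changing $t$ in the second case, the event to be studied is that \emph{the segments hold at most $t$ members of $S$}. We may assume $0\leq t\leq K(2\bar y+1)$, as otherwise the event is impossible or certain. Note that the number of members of $S$ in a fixed set $T$ of slots is a constant minus $\card{B\cap T}$.

\medskip\noindent\emph{Case 1: $\bar y\leq\theta^{-1/2}$.}
Fix all the $\xi_i$, and let $T$ be the union of the segments. The indicator of the event is $f(\card{B\cap T})$ for a 0/1-valued $f$, and so $|\Delta^kf|\leq2^k$. Since $\card{T}=O(\theta^{-1/2})$, the bound~\eqref{e:newton} is $O(\theta^{k/2})$.

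\medskip\noindent\emph{Case 2: $\bar y>\theta^{-1/2}$.}
Let $\sigma$ be the number of integers in $[y,y+\bar y-1]$, so that $\bar y-2<\sigma\leq\bar y$. Consider such an integer $v$ and a free column $i$. With probability at least $1/\bar y-1/h^2$ we have $v<\varphi_i(y)<v+1$, and then exactly $v$ slots of the column precede $c$. Also $\sigma(1/\bar y-1/h^2)\geq1-3/\bar y$. So we can generate $\xi_i$ as follows. With probability $1-3/\bar y$, make a \emph{uniform draw} from a fixed interval of $\sigma$ integers in $[h-1]$. Otherwise draw from a suitable residual distribution.

Call a free column \emph{regular} if it made a uniform draw and the slot just after its segment is not in $B$. By~\eqref{e:moments}, any $k$ given free columns are all irregular with probability at most $(3/\bar y+\theta)^k=O(\theta^{k/2})$, in both experiments. We may therefore discard the outcomes with $k$ or more irregular free columns.

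Split the remaining probability according to the set of irregular free columns, for which there are at most $2^K$ choices. Fix this set, and condition on the draws of its columns, including whether they were uniform. That these columns are indeed irregular is then an indicator $P$ as in~\eqref{e:newton}. Let $I$ be the set of the other free columns, and let $r=\card{I}\geq k$. We compute the probability, given $B$, that all columns of $I$ are regular and the event holds.

For $i\in I$, let $T_i$ consist of the $\sigma$ consecutive slots that can come just after the segment under a uniform draw. Exactly $n_i=\sigma-\card{B\cap T_i}$ of them hold members of $S$. As $\xi_i$ runs through its $n_i$ regular values, the number of members of $S$ lying in both $T_i$ and the segment runs through $0,\dots,n_i-1$. Let $T_0$ consist of the segments of the columns outside $I$ and, for each $i\in I$, the slots of column $i$ before $T_i$. Let $n_0$ be the number of members of $S$ in $T_0$. The probability we seek is $(1-3/\bar y)^r\sigma^{-r}$ times
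\[
\card{\{z\in\mathbb{Z}^I : 0\leq z_i<n_i\text{ for all }i,\ \textstyle\sum_iz_i\leq t-n_0\}}
=\sum_{I'\subseteq I}(-1)^{\card{I'}}\,\Gamma_r\Bigl(t-n_0-\sum_{i\in I'}n_i\Bigr).
\]
The equality is inclusion--exclusion, where $\Gamma_r(x)$ is the number of $r$-tuples of nonnegative integers with sum at most $x$. Thus $\Gamma_r(x)=\binom{x+r}{r}$ for $x\geq0$, and $\Gamma_r(x)=0$ for $x<0$.

Fix $I'$, and let $T$ be the disjoint union of $T_0$ and the $T_i$ with $i\in I'$. Then $\card{T}=O(\sigma)$. The argument of $\Gamma_r$ equals $t'+\card{B\cap T}$ for a constant $t'\leq t=O(\sigma)$. For all integers $x$ and $j\geq1$ we have $\Delta\Gamma_j(x)=\Gamma_{j-1}(x+1)$. Hence $f(x)=\sigma^{-r}\Gamma_r(t'+x)$ satisfies
\[
|\Delta^kf(x)|=\sigma^{-r}\,\Gamma_{r-k}(t'+x+k)=O(\sigma^{-k})\qquad\text{for }0\leq x\leq\card{T}.
\]
By~\eqref{e:newton}, the two expectations of $P\cdot f(\card{B\cap T})$ differ by $O((\theta\sigma)^k\sigma^{-k})=O(\theta^k)$. Now sum over $I'$, average over the conditioned draws, and sum over the sets of irregular columns. Together with the discarded outcomes, the total difference is $O(\theta^{k/2})$, as claimed.
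\end{proof}

\section{Related Work}

The closest work is that of Bui et al.~\cite{BCLN}, whose formulation of the problem we use. Their bound $\Omega(m^{1/4})$ is inherited from Minimum $k$-Union, where $m$ counts the sets, and their reduction turns sets into votes. Theorems~\ref{t:plur} and~\ref{t:voters} improve on it whether the ratio is expressed in candidates or in votes.

Schierreich and Sornat~\cite{SS} prove $m^{1-\varepsilon}$-hardness and give $m/c$-approximations for candidate control under two greedy participatory budgeting rules. Their results have the same form as Theorem~\ref{t:main}(1) and Proposition~\ref{p:upper}, but their model involves project costs and a budget and does not cover ranked voting rules. Enlarging a gap by padding with objects that must all be paid for is a standard technique.

On the decision side, Betzler and Uhlmann~\cite{BU} show that plurality-CCDC is $\Wtwo$-hard in the number of deletions. Chen et al.~\cite{CFNT} study candidate control with few voters and show, among other results, that Borda-CCDC is NP-hard. Hemaspaandra, Hemaspaandra, and Schnoor~\cite{HHS} give a dichotomy over pure scoring rules for the decision problem of control by adding voters.

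The idea that Borda outcomes can be imitated by other scoring vectors goes back to Saari~\cite{Saa}. He showed that any family of rankings of the subsets of candidates that can occur under Borda can occur under every other choice of positional methods. Proposition~\ref{p:general} uses a computational form of this phenomenon, in which the number of votes is polynomial.

Accurate lists are relatives of the approximately min-wise independent families of Broder et al.~\cite{BCFM}, and part~2 of Lemma~\ref{l:lists} is the sampling argument used for those families. Truncated inclusion--exclusion under limited independence, as in our Case~1, was used for min-wise hashing by Indyk~\cite{Ind}. Chen, Huang, and Li~\cite{CHL} construct min-wise families of polynomial size with almost polynomially small error, for all sets. Part~1 of our lemma controls every rank with arbitrary inverse polynomial error, but only for sets that omit at most $u^{1-\varepsilon}$ elements.

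\section{Conclusion}

Unless $\Pc=\NP$, deleting every rival is within a factor $m^{\varepsilon}$ of the best polynomial-time guarantee for CCDC, under plurality and under every other voiced, polynomial-time rule that respects dominance. Under the assumptions of Theorem~\ref{t:linear}, it cannot be improved by any computable, nondecreasing, unbounded factor.

For rules other than plurality and Borda, our proof of Theorem~\ref{t:linear} uses randomness. A deterministic polynomial-time construction of $(u/2,u^{-10})$-accurate lists would remove it. It would also be interesting to learn which ratios are achievable when preferences are restricted, and to find the best ratio in terms of the number of votes for veto and $t$-approval.

\end{document}
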